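# Testing Conditional Independence without Recurrence: Minimax Rates for Integrated Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonparametric tests of the independence of $Y_t$ and $Z_t$ given a vector autoregression $W_t$ with any number of unit or near-unit roots. With three or more unit roots $W_t$ is transient, and the conditional distributions cannot be estimated. We show that conditional independence can still be tested, at a polynomial rate, and we determine the minimax rate for every degree of persistence. If $W_t$ has dimension $d$ and the two conditional distribution functions have total Hölder smoothness $s$, the rate for departures of one sign is $n^{-1/2}\vee\Lambda_n^{-s/(2s+d)}$. Here $\Lambda_n$ is the order of the number of near self-intersections of the path. One test has exact asymptotic size and attains this rate without knowledge of the roots, the cointegrating rank or the innovation density. It uses a new weighting of the path that removes the feedback from $(Y_t,Z_t)$ to later values of $W_t$. Critical values come from a multiplier bootstrap.

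## 1 Introduction

Random vectors $Y$ and $Z$ are conditionally independent given $W$ when their conditional joint distribution is the product of its marginals (Dawid, 1979). For time series, this says that a candidate predictor adds nothing to a given set of controls. In economics the controls are often prices, interest rates or valuation ratios. There are usually several of them, they are highly persistent, and their number of unit roots is unknown.

Existing tests do not cover this situation. Su and White (2007, 2008) and Wang and Hong (2018) assume stationarity and mixing. So do Song and Wei (2021), whose density-weighted $U$-process, modelled on Delgado and González Manteiga (2001), is designed to detect alternatives at distance $n^{-1/2}$. The residual-product test of Shah and Peters (2020) has been extended to time series by Wieck-Sosa, Haddad and Ramdas (2025), who allow nonstationarity, and by Shi and Shah (2026). These tests rely on consistent regression estimates. For independent data, minimax rates are studied by Robins et al. (2008, 2009) and Neykov, Balakrishnan and Wasserman (2021).

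Nonparametric theory for integrated regressors rests on recurrence (Karlsen, Myklebust and Tjøstheim, 2007; Wang and Phillips, 2009). For one regressor and a parametric null, it includes tests based on self-intersection local time (Gao et al., 2009; Wang and Phillips, 2012) and tests that are robust to the degree of persistence (Kasparis, Andreou and Phillips, 2015; Duffy, 2020). With three unit roots, however, each bounded set is visited only finitely often, so there is nothing to average locally. The usual response is to impose additive or single-index structure (Schienle, 2011; Dong, Gao and Tjøstheim, 2016).

In this paper we show that testing conditional independence needs no such structure. We construct a test that is valid uniformly over stationary, mildly integrated, nearly integrated, integrated and cointegrated controls in any dimension. We also prove that no test has a better rate against departures of one sign. When $W_t$ has $r$ unit roots and its other roots are stable, the rate is as follows.

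| Unit roots | Minimax rate | Rate equals $n^{-1/2}$ |
|---|---|---|
| $r=0$ | $n^{-1/2}\vee n^{-2s/(2s+d)}$ | iff $s\ge d/2$ |
| $r=1$ | $n^{-1/2}\vee n^{-3s/(4s+2d)}$ | iff $s\ge d$ |
| $r=2$ | $(n\log n)^{-s/(2s+d)}$ | never |
| $r\ge3$ | $n^{-s/(2s+d)}$ | never |

The first row is the rate of Robins et al. for independent data. To our knowledge the other rows, and the general formula that contains them, are new.

Two ideas drive the result. First, a transient path still makes many near returns to its own past, and one return is enough to compare two observations. Comparing close pairs is familiar for independent data (Cattaneo, Crump and Jansson, 2014; Shen et al., 2020; Kim et al., 2022), and Adelman and Enriquez (2004) use the revisits of a transient walk to identify the law of a random environment. Second, whether the path returns depends on the very outcomes being tested. We remove this selection effect by reweighting a few steps of the path. The device is related to inverse probability weighting (Robins, Hernán and Brumback, 2000) and to the splitting technique of Nummelin (1978), but needs no recurrent set.

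Section 2 describes the model and the statistics. Section 3 gives the null distribution. Section 4 treats consistency, local power and the lower bound. Section 5 justifies the bootstrap, and Section 6 concludes. Assumptions, lemmas and proofs are in Appendices A, B and C.

## 2 The testing procedure

Let $e_1,e_2,\dots$ be i.i.d. shocks, and let $\xi_t=\xi(e_t)\in\mathbb R^d$ have density $f$. We observe $(W_t,Y_t,Z_t)$ for $t\le n$, where
$$
W_t=AW_{t-1}+\xi_t,\quad W_0=0,\qquad (Y_t,Z_t)=H(W_t,e_{t+1},\dots,e_{t+\tau})\in\mathbb R^{d_y+d_z}. \tag{1}
$$
The matrix $A$, the law of the shocks and the map $H$ are unknown. The integer $\tau$ is known. The outcomes may depend in any way on the next $\tau$ innovations of $W_t$. When $\tau=1$, the law of $(Y_t,Z_t)$ given the past depends only on $W_t$, as in Song and Wei's Markov condition. Larger $\tau$ allows overlapping forecast horizons.

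Fix a probability measure $\Pi$ with full support on $\mathbb R^{d_y+d_z}$. For functions of $(y,z)$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Pi)$. Define three such functions,
$$
\mu(w)=F_{Y|W}(y|w),\qquad \nu(w)=F_{Z|W}(z|w),\qquad \Delta(w)=F_{Y,Z|W}(y,z|w)-\mu(w)\nu(w).
$$
We test
$$
\mathrm H_0:\ \Delta(w)=0\ \text{ for all } w.
$$
The functions $\mu$ and $\nu$ are Hölder in $w$ of orders $s_Y,s_Z>0$, and $s=s_Y+s_Z$.

Let $a_1,\dots,a_d\in[0,1]$ be the persistent roots of $A$, completed by zeros as in Assumption A1. Put
$$
\sigma_{ik}^2=\sum_{j=0}^{k-1}a_i^{2j},\qquad \gamma_k=\prod_{i=1}^d\sigma_{ik}^{-1},\qquad \Gamma_n=\sum_{k=1}^n\gamma_k,\qquad \Lambda_n=n\Gamma_n,
$$
$$
\rho_n=n^{-1/2}\vee\Lambda_n^{-s/(2s+d)}. \tag{2}
$$
The probability of a near return after $k$ periods has order $\gamma_k$. Note that $n\le\Lambda_n\le n^2$.

With a constant weight function, Song and Wei's process is proportional to
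$$
\sum_{t<t'}K\Big(\frac{W_{t'}-W_t}{h}\Big)\{1(Y_t\le y)-1(Y_{t'}\le y)\}\{1(Z_t\le z)-1(Z_{t'}\le z)\}.
$$
This sum has no random denominator, so it makes sense for a transient path. But it is not centered under $\mathrm H_0$.

To see this, take $A=I$ and standard normal innovations. Let the $Y_t$ be independent fair signs, and let $Z_t=Y_t\operatorname{sgn}(c-|\xi_{t+1}|)$, where $c$ is the median of $|\xi_1|$. Then $\mathrm H_0$ holds. Write $f_k$ for the density of $W_k$. For each $k\ge2$, as $h\to0$,
$$
h^{-d}\,\mathrm E\Big[K\Big(\frac{W_{t+k}-W_t}{h}\Big)(Y_t-Y_{t+k})(Z_t-Z_{t+k})\Big]\to \mathrm E\big[\operatorname{sgn}(c-|\xi_1|)f_{k-1}(-\xi_1)\big]>0 .
$$
When $d\ge3$, each fixed lag accounts for a positive fraction of all near returns. The bias is then as large as the signal from a fixed alternative.

**Weights.** Fix an integer $L$. Put $m=\tau+L+1$, $n_0=\lfloor n/2\rfloor$, $t_i=n_0+im$ and $X_i=W_{t_i}$. Let $J$ be the largest integer with $t_{J+1}\le n$. Block $i$ consists of the shocks $e_{t_i+1},\dots,e_{t_{i+1}}$. It determines
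$$
\begin{aligned}
x_i&=W_{t_i+\tau}-A^\tau X_i, & v_i&=W_{t_i+\tau+L}-A^LW_{t_i+\tau},\\
u_i&=W_{t_i+\tau+L}-A^{\tau+L}X_i=A^Lx_i+v_i, & \zeta_i&=X_{i+1}-A^mX_i=Au_i+\xi_{t_{i+1}} .
\end{aligned}
$$
For a smooth density $q$ supported in the unit ball, define
$$
\omega_i=\frac{q(u_i)\,q(\zeta_i)}{f_L(v_i)} .
$$
The outcomes at time $t_i$ affect the later path only through $x_i$. The factor $q(u_i)/f_L(v_i)$ gives $u_i$ the density $q$ whatever the value of $x_i$, and so cuts this link.

Let $\mathcal G=\sigma(e_1,\dots,e_{n_0},X_1,\dots,X_{J+1})$ and $\pi_i=\mathrm E[\omega_i|\mathcal G]$. Put
$$
\eta_{ij}(y,z)=\{1(Y_{t_i}\le y)-1(Y_{t_j}\le y)\}\{1(Z_{t_i}\le z)-1(Z_{t_j}\le z)\}.
$$
Lemma B2 gives, for $i\ne j$, the exact identity
$$
\mathrm E[\omega_i\omega_j\eta_{ij}|\mathcal G]=\pi_i\pi_j\Big[\Delta(X_i)+\Delta(X_j)+\{\mu(X_i)-\mu(X_j)\}\{\nu(X_i)-\nu(X_j)\}\Big]. \tag{3}
$$

**Feasible statistics.** The weights involve only $A$ and $f_L$, which can be estimated even under transience. Let $\hat A$ be the least squares estimator from $W_0,\dots,W_{n_0}$. Let $K$ be a kernel whose moments of orders $1,\dots,\ell$ vanish. With $n_1=\lfloor n_0/L\rfloor$ and $b_n=n^{-1/(2\ell+2)}$, set
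$$
\hat f(v)=\frac1{n_1b_n^d}\sum_{j=1}^{n_1}K\Big(\frac{v-W_{jL}+\hat A^LW_{(j-1)L}}{b_n}\Big),\qquad
\hat\omega_i=\frac{q(\hat u_i)\,q(\hat\zeta_i)}{\hat f(\hat v_i)\vee n^{-1/4}},
$$
where $\hat u_i,\hat v_i,\hat\zeta_i$ use $\hat A$ in place of $A$.

The bandwidth adapts to persistence through a count of near returns:
$$
\hat\Lambda=1+\#\{t<t'\le n_0:|W_t-W_{t'}|\le1\},\qquad
h=c_n^{-2/d}\min\big\{\hat\Lambda^{-1/(2s+d)},(n/\hat\Lambda)^{1/d}\big\}.
$$
The sequence $c_n\to\infty$ may grow as slowly as desired. With $K_{ij}=K((X_j-X_i)/h)$, the main statistic is
$$
S_n=\sum_{1\le i<j\le J}K_{ij}\hat\omega_i\hat\omega_j\eta_{ij},\qquad CvM_n=\|S_n\|^2 .
$$

Dependence that changes sign along the path can cancel in $S_n$. We guard against this with a second statistic, in the manner of Fan, Liao and Yao (2015). Let $h_0=1/\log n$, and let $I_i$ indicate that $X_{i+2},X_{i+4},X_{i+6}$ all lie within $h_0$ of $X_i$. Put
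$$
R_n=\frac1{Jh_0^{3d}}\sum_{i=1}^{J-6}I_i\,\hat\omega_i\hat\omega_{i+2}\hat\omega_{i+4}\hat\omega_{i+6}\,\langle\eta_{i,i+2},\eta_{i+4,i+6}\rangle .
$$

## 3 Asymptotic null distribution

All limits below hold along arbitrary sequences of models that satisfy the assumptions of Appendix A with fixed constants. They are therefore uniform in the roots of $A$, which may approach one at different speeds. We write $U_n\asymp_PV_n$ if both $U_n/V_n$ and $V_n/U_n$ are $O_P(1)$.

The effective sample size is $N=\Lambda_nh^d$. Let $\mathbb S_n$ be, given $\mathcal G$, a centered Gaussian element of $L^2(\Pi)$ with covariance operator
$$
\mathcal C_n=\sum_{i<j}K_{ij}^2\,\mathrm E[\omega_i^2\omega_j^2\,\eta_{ij}\otimes\eta_{ij}|\mathcal G].
$$

**Theorem 1.** *Suppose A1–A5 hold. Then $N\asymp_P(c_n\rho_n)^{-2}$. Under $\mathrm H_0$, $\operatorname{tr}\mathcal C_n\asymp_PN$ and*
$$
\sup_x\big|\mathrm P(CvM_n\le x|\mathcal G)-\mathrm P(\|\mathbb S_n\|^2\le x|\mathcal G)\big|\xrightarrow{P}0 .
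$$

**Remark 1.** We do not need $\mathcal C_n/N$ to converge. This is why one argument covers the stationary, null recurrent and transient cases, without limit theory for local times.

## 4 Consistency and asymptotic local power

The first result concerns general alternatives. Only the region visited by the path can matter, so dependence is measured along the path.

**Theorem 2.** *Suppose A1–A3 and A5 hold. Under $\mathrm H_0$, $\mathrm P(R_n>1/\log\log n)\to0$. If $w\mapsto\Delta(w)\in L^2(\Pi)$ has a modulus of continuity that does not depend on $n$, then for every $\epsilon>0$,*
$$
\mathrm P\Big(R_n\le\frac1{\log\log n},\ \ \frac1J\sum_{i=1}^J\|\Delta(X_i)\|^2\ge\epsilon\Big)\to0 .
$$

For local power, let $M$ be the constant of Appendix A and consider
$$
\mathrm H_{1n}(\delta_n):\quad \|\Delta(w)\|\le M\delta_n\ \text{ and }\ \langle\Delta(w),g\rangle\ge\delta_n\ \text{ for all } w,\ \text{ for some } g \text{ with } \|g\|=1 .
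$$
These are departures of size $\delta_n$ that keep one sign in an unknown direction $g$. No smoothness of $\Delta$ is assumed.

**Theorem 3.** *Suppose A1–A3 and A5 hold. Then $\|S_n-\Theta_n\|=O_P(\sqrt N)$, where*
$$
\Theta_n=\sum_{i<j}K_{ij}\pi_i\pi_j\{\Delta(X_i)+\Delta(X_j)\}.
$$
*Under $\mathrm H_{1n}(\delta_n)$ with $\delta_n/(c_n\rho_n)\to\infty$, we have $CvM_n/N\xrightarrow{P}\infty$.*

The next theorem shows that $\rho_n$ cannot be improved for any $A$, even if $A$ and $f$ are known.

**Theorem 4.** *Fix any sequence of pairs $(A,f)$ satisfying A1 and A2, and let $M$ exceed a constant that depends only on $\Pi$. If $\delta_n/\rho_n\to0$, then every sequence of tests $\phi_n$ satisfies*
$$
\liminf_n\Big\{\sup_{\mathrm H_0}\mathrm E\phi_n+\sup_{\mathrm H_{1n}(\delta_n)}\mathrm E(1-\phi_n)\Big\}\ge1 .
$$
*The suprema run over models (1) that have this $(A,f)$ and satisfy A3 and A4. The bound already holds for binary outcomes, without feedback, and with $\Delta$ constant in $w$.*

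**Remark 2.** With two or more unit roots, no finite smoothness makes $n^{-1/2}$ alternatives detectable. On the other hand, $\rho_n\le n^{-s/(2s+d)}$ always. For given $d$, unit roots beyond the third cost nothing in the rate.

## 5 Bootstrap

The operator $\mathcal C_n$ is unknown, so we attach a multiplier to each pair.

**Step 1.** Compute $\hat A$, $\hat f$ and $h$ from the first half of the sample. Compute $CvM_n$ and $R_n$ from the second half.

**Step 2.** Draw i.i.d. standard normal $V_{ij}$, independent of the data, and form $S_n^*=\sum_{i<j}V_{ij}K_{ij}\hat\omega_i\hat\omega_j\eta_{ij}$.

**Step 3.** Let $c^*_\alpha$ be the $(1-\alpha)$-quantile of $\|S_n^*\|^2$ given the data. Reject if $CvM_n>c^*_\alpha$ or $R_n>1/\log\log n$.

**Theorem 5.** *Suppose A1–A5 hold and $0<\alpha<1$. The rejection probability tends to $\alpha$ under $\mathrm H_0$. It tends to one under $\mathrm H_{1n}(\delta_n)$ if $\delta_n/(c_n\rho_n)\to\infty$.*

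Since $c_n$ may diverge arbitrarily slowly, Theorems 4 and 5 give the main conclusion.

**Corollary 1.** *For every sequence $(A,f)$ satisfying A1 and A2, the minimax rate for testing $\mathrm H_0$ against $\mathrm H_{1n}(\delta_n)$ is $\rho_n$ in (2). It is attained without knowledge of $(A,f)$ and under any feedback allowed by (1).*

With $r$ unit roots and the other roots stable, $\gamma_k\asymp k^{-r/2}$. Hence $\Lambda_n$ has order $n^2$, $n^{3/2}$, $n\log n$ and $n$ for $r=0$, $1$, $2$ and $r\ge3$. This gives the table in Section 1.

## 6 Conclusion

Conditional independence can be tested given any number of integrated controls, although the conditional distributions cannot be estimated. The difficulty of the problem is governed by the number of near self-intersections of the path. Feedback changes which statistics are valid, but it does not change the rate.

The results assume linear dynamics and light tails for the controls, and known $\tau$ and $s$. For departures that change sign we prove consistency but not an optimal rate. The theory is asymptotic, and finite-sample performance remains to be studied.

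## Appendix A: Assumptions

The constants $M\ge1$ and $M_\kappa$ do not depend on $n$.

**A1.** $A=T\operatorname{diag}(a_1,\dots,a_{d_0},A_0)T^{-1}$, where $0\le d_0\le d$, $a_i\in[0,1]$, $\|A_0\|\le1-1/M$ and $\|T\|,\|T^{-1}\|\le M$. We set $a_i=0$ for $i>d_0$, with $0^0=1$.

**A2.** $\mathrm E\xi_1=0$, $f(x)\ge M^{-1}e^{-M|x|^2}$, and $|\partial^\kappa f(x)|\le M_\kappa e^{-|x|^2/M}$ for every multi-index $\kappa$.

**A3.** For each $y$, the derivatives of $F_{Y|W}(y|\cdot)$ of order less than $s_Y$ are bounded by $M$ on $\mathbb R^d$. Those of order $\lceil s_Y\rceil-1$ are Hölder with exponent $s_Y-\lceil s_Y\rceil+1$ and constant $M$. The same holds for $F_{Z|W}(z|\cdot)$ with $s_Z$.

**A4.** $\int\mu(w)\{1-\mu(w)\}\nu(w)\{1-\nu(w)\}\,d\Pi\ge1/M$ for all $w$.

**A5.** The functions $q$ and $K$ are $C^\infty$, are supported in the unit ball and integrate to one, and $q\ge0$. The moments of $K$ of orders $1,\dots,\ell$ vanish, where $\ell\ge\max(s+1,2d+4)$. The integer $L$ is fixed and at least the constant $L_0$ of Lemma B2. Finally, $1\le c_n\le\log n$ and $c_n\to\infty$.

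**Remark on A1 and A2.** The stable block $A_0$ may have complex or repeated roots, and $T$ carries the unknown cointegrating vectors. A2 describes a nonparametric class. For suitable constants it contains any centered finite mixture of nondegenerate normal densities.

**Remark on A4.** This assumption serves only to make the null limit nondegenerate.

## Appendix B: Technical lemmas

Constants $c,C>0$ depend only on the fixed quantities above. Those with a subscript may also depend on that subscript. Let $\mathcal F_t=\sigma(e_1,\dots,e_t)$ and $D_k=T\operatorname{diag}(\sigma_{1k},\dots,\sigma_{dk})T^{-1}$. Then $D_k$ commutes with $A$ and $\det D_k=1/\gamma_k$. Since $\sigma_{ik}\le\sigma_{i,jk}\le\sqrt j\,\sigma_{ik}$, changing $k$ by a bounded factor changes $D_k$ and $\gamma_k$ by bounded factors.

**Lemma B1.** *For $1\le k\le n$, with constants that do not depend on $L$:*

*(a) $\|A^k\|+\|D_k^{-1}\|+\sqrt k\,\|D_k^{-1}A^k\|+\|D_k^{-1}(I-A^k)D_n\|+\mathrm E|D_n^{-1}W_k|^8\le C$.*

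*(b) $f_k(v)\ge c\gamma_k\exp(-C|D_k^{-1}v|^2)$ for all $v$.*

*(c) There is a probability density $\bar f_k\le C\gamma_k$ such that $\sup_{|v'-v|\le R}|\partial^\kappa f_k(v')|\le C_{R,\kappa}\bar f_k(v)$ for all $v$, $R$ and $\kappa$.*

*Proof.* After a bounded linear change of variables we may take $T=I$. Note that $W_k$ has the law of $\sum_{j<k}A^j\xi_{j+1}$.

(a) We have $ka_i^{2k}\le\sigma_{ik}^2$. For $a_i<1$ we also have $(1-a_i^k)^2\sigma_{in}^2\le(1-a_i^{2k})/(1-a_i^2)=\sigma_{ik}^2$. On the stable block, $D_k$ is the identity and $\|A_0^k\|$ decays geometrically. This gives the four norm bounds. Moreover $\sum_{j<k}\|D_k^{-1}A^j\|^2\le C$, so the moment bound follows from the Marcinkiewicz–Zygmund inequality.

(b) By A2, $f=\epsilon f'+(1-\epsilon)f''$, where $\epsilon\in(0,1/2]$ is fixed, $f'$ is the $N(0,I/(2M))$ density, and $f''$ is a centered density with bounded second moment. Let $\beta_j$ indicate that $\xi_{j+1}$ is drawn from $f'$.

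A random walk with positive drift stays nonnegative with positive probability. So the event that $\sum_{j<l}\beta_j\ge\epsilon l/2$ for all $l\ge1$ has probability at least $c$. On this event $\beta_0=1$, and summation by parts gives $\sum_{j<k}\beta_ja_i^{2j}\ge\epsilon\sigma_{ik}^2/2$.

Given such $(\beta_j)$, the sum is a centered normal vector with covariance between $cD_k^2$ and $CD_k^2$, plus an independent vector $U$ with $\mathrm E|D_k^{-1}U|^2\le C$. Its density at $v$ is at least $c\gamma_k\mathrm E\exp(-C|D_k^{-1}(v-U)|^2)$. Jensen's inequality gives (b).

(c) Let $\bar f_1$ be the density proportional to $e^{-|x|^2/(2M)}$. The case $k=1$ follows from A2. Let $\bar f_k$ be the convolution of $\bar f_1$ with the law of $\sum_{1\le j<k}A^j\xi_{j+1}$. Convolution preserves the derivative bound.

By the mixture in (b), the characteristic function of $f$ has modulus at most $\exp\{-c(|\theta|^2\wedge1)\}$. Also $|(A^j)^\top\theta|^2\wedge1\ge d^{-1}\sum_ia_i^{2j}(\theta_i^2\wedge1)$. Fourier inversion therefore gives
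$$
\sup\bar f_k\le C\prod_{i=1}^d\int_{\mathbb R}\exp\{-c\theta^2-c(\sigma_{ik}^2-1)(\theta^2\wedge1)\}\,d\theta\le C\gamma_k.\qquad\square
$$

By (c) and successive conditioning, for any $\mathcal F_t$-measurable $h>0$,
$$
\mathrm E\big[\#\{t<t'_1<\dots<t'_p\le n:\ |W_{t'_j}-W_t|\le h\text{ for all }j\}\,\big|\,\mathcal F_t\big]\le(C\Gamma_nh^d)^p. \tag{B.1}
$$

Define $G(x)=1+|x|+\sup_{|u|\le2}1/f_L(u-A^Lx)$ and $G_i=G(x_i)1(|\zeta_i|\le2)$.

**Lemma B2.** *There is $L_0$, depending only on $d$, $\tau$ and the constants in A1 and A2, such that the following holds for each fixed $L\ge L_0$.*

*(a) The blocks are independent given $\mathcal G$, and (3) holds. Moreover $\omega_i\le CG_i$, $\pi_i\le C$ and $\mathrm E[G_i^{d+4}|\mathcal G]\le C$.*

*(b) $\mathrm E[\pi_i|\mathcal F_{t_i}]$ is a constant $\bar\pi\in[c,C]$. For $l\ge1$ and bounded $g$,*
$$
\mathrm E[\pi_ig(X_{i+l})|\mathcal F_{t_i}]=\int p_l(X_i,w')g(w')\,dw'
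$$
*for a smooth kernel $p_l$. There is a transition density $\bar p_l\le C\gamma_l$ such that $|\partial^\kappa p_l|\le C_{R,\kappa}\bar p_l(w,w')$ throughout the ball of radius $R$ about $(w,w')$.*

*(c) If $2\le l\le J$, $|D_n^{-1}w|\le R$ and $|w'-w|\le2$, then $p_l(w,w')\ge c_R\gamma_l$.*

*Proof.* (a) The $\sigma$-field $\mathcal G$ is generated by $\mathcal F_{n_0}$ and $\zeta_0,\dots,\zeta_J$, and $\zeta_i$ depends only on block $i$. This gives the conditional independence.

Let $g$ be a bounded function of the first $\tau$ shocks of block $i$. Those shocks, $v_i$ and $\xi_{t_{i+1}}$ are independent. Integrating over $v_i$ cancels the denominator of $\omega_i$. The substitution $u=A^Lx_i+v$ then gives
$$
\mathrm E[\omega_ig\,|\,\zeta_i=\zeta]=\frac{\tilde f(\zeta)}{f_m(\zeta)}\,\mathrm Eg,\qquad \tilde f(\zeta)=q(\zeta)\int q(u)f(\zeta-Au)\,du. \tag{B.2}
$$
So $\pi_i=\tilde f(\zeta_i)/f_m(\zeta_i)$, which is bounded by Lemma B1(b). Since $X_i$ is $\mathcal G$-measurable, (B.2) applies to functions of $(Y_{t_i},Z_{t_i})$ with $X_i$ held fixed. Expanding $\eta_{ij}$ into four products gives (3).

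The bound $\omega_i\le CG_i$ follows from $v_i=u_i-A^Lx_i$. Given $\zeta_i=\zeta$ with $|\zeta|\le2$, the density of $x_i$ is
$$
f_\tau(x)f_{L+1}(\zeta-A^{L+1}x)/f_m(\zeta)\le Cf_\tau(x).
$$
By Lemma B1(a,b), $G(x)\le C_L\exp(C'|x|^2/L)$, where $C'$ does not depend on $L$. Since $f_\tau$ has Gaussian tails, $\int G^{d+4}f_\tau\le C$ once $L$ is large enough.

(b) We have $\bar\pi=\int\tilde f$ and $p_1(w,w')=\tilde f(w'-A^mw)$. For $l\ge2$,
$$
p_l(w,w')=\int\tilde f(\zeta)\,f_{m(l-1)}\big(w'-A^{ml}w-A^{m(l-1)}\zeta\big)\,d\zeta .
$$
The function $\tilde f$ is smooth and supported in the unit ball. By Lemma B1(a,c), we may take $\bar p_l(w,w')=\bar f_{m(l-1)\vee1}(w'-A^{ml}w)$.

(c) Write $w'-A^{ml}w=(w'-w)+(I-A^{ml})w$ in the last display, and apply Lemma B1(a,b). $\square$

For a bounded function $\Psi$ on $\mathbb R^{2d}$, let $[\Psi]$ be the supremum of $|\int\Psi\varphi|$ over smooth $\varphi$ that are supported in a ball of radius one and satisfy $\|\varphi\|_{C^{\ell+1}}\le1$.

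**Lemma B3.** *Suppose $\Psi(w,w')=0$ whenever $|w-w'|>h$, where $h\le1$. For any $i_0\ge0$ and $k\le J$,*
$$
\mathrm E\Big[\Big(\sum_{i_0<i<j\le i_0+k}\pi_i\pi_j\Psi(X_i,X_j)\Big)^2\Big|\mathcal F_{t_{i_0}}\Big]\le C[\Psi]^2\Lambda_k^2+C\|\Psi\|_\infty^2\Lambda_kh^d(1+\Gamma_kh^d).
$$

*Proof.* Expand the square. As in (B.1), the terms with two or three distinct indices contribute at most $C\|\Psi\|_\infty^2k\{\Gamma_kh^d+(\Gamma_kh^d)^2\}$.

Consider a term with four distinct indices $i_1<\dots<i_4$, with gaps $l_1,l_2,l_3$. By Lemma B2(b), it is the integral of a product of two copies of $\Psi$ against
$$
F(w_1,\dots,w_4)=\bar\pi\,f_{k_1}(w_1-A^{k_1}X_{i_0})\prod_{j=1}^3p_{l_j}(w_j,w_{j+1}),\qquad k_1=m(i_1-i_0).
$$
Let $\bar F$ be the same product with $\bar f$ and $\bar p$ in place of $f$ and $p$. Write $\bar F\{w,w'\}$ for its value when both variables of the pair containing $i_1$ equal $w$ and both variables of the other pair equal $w'$.

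In each pair of variables, insert a smooth, lattice-periodic partition of unity subordinate to unit balls. Applying the definition of $[\Psi]$ twice bounds the contribution of balls $B,B'$ by $C[\Psi]^2\|F\|_{C^{2\ell+2}(B\times B')}$. Only balls within bounded distance of the diagonal contribute. By Lemmas B1(c) and B2(b), this norm is at most $C\bar F\{w,w'\}$ whenever $(w,w)$ and $(w',w')$ are within bounded distance of $B$ and $B'$. Summing over the balls, the term is at most
$$
C[\Psi]^2\iint\bar F\{w,w'\}\,dw\,dw' .
$$
At least one of the three transitions goes from $w$ to $w'$. Bound each of the other two by $C\gamma_{l_j}$. The remaining transition integrates to one in $w'$, and the initial density then integrates to one in $w$. Summing over $i_1$, the three gaps and the three pairings gives $C[\Psi]^2k^2\Gamma_k^2$. $\square$

**Lemma B4.** *Fix $(y,z)$ and $h\le1$, and let*
$$
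\Psi(w,w')=K\Big(\frac{w'-w}{h}\Big)\{\mu(w)-\mu(w')\}\{\nu(w)-\nu(w')\}.
$$
*Then $[\Psi]\le Ch^{d+s}$ and $\|\Psi\|_\infty\le Ch^{s_Y\wedge1}$.*

*Proof.* The second bound is immediate from A3. For the first, write $\int\Psi\varphi=h^d\int K(u)\Phi(hu)\,du$, where
$$
\Phi(x)=\int\varphi(w,w+x)\{\mu(w)-\mu(w+x)\}\{\nu(w)-\nu(w+x)\}\,dw .
$$
We have $\Phi(0)=0$, and integration against $K$ evaluates polynomials of degree $\ell$ at zero. It therefore suffices to show that, on $|x|\le h$, $\Phi$ is within $Ch^s$ of such a polynomial.

Expand the product. In the two terms where $\mu$ and $\nu$ have the same argument, a translation of $w$ puts all dependence on $x$ into $\varphi$. Taylor's theorem applies to them, with error $O(h^{\ell+1})$.

By symmetry it remains to treat
$$
I[\mu,\nu](x)=\int\varphi(w,w+x)\mu(w)\nu(w+x)\,dw .
$$
Let $\mu_0$ be the convolution of $\mu$ with $h^{-d}K(\cdot/h)$, and let $\mu_1=\mu-\mu_0$. By A3 and A5, $\|\mu_1\|_\infty\le Ch^{s_Y}$ and $\|\mu_0\|_{C^k}\le C_kh^{s_Y-k}$ for integers $k\ge s_Y$. Split $\nu$ in the same way. Then $|I[\mu_1,\nu_1]|\le Ch^s$.

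Each of the other three terms has derivatives of order $\ell+1$ bounded by $Ch^{s-\ell-1}$:

- For $I[\mu_1,\nu_0]$, differentiate under the integral.
- For $I[\mu_0,\nu_1]$, replace $w$ by $w-x$ and then differentiate.
- For $I[\mu_0,\nu_0]$, take $\lceil s_Z\rceil$ derivatives, replace $w$ by $w-x$, and take the remaining $\ell+1-\lceil s_Z\rceil\ge s_Y$ derivatives.

Taylor's theorem completes the proof. $\square$

**Lemma B5.** *Let $K_+\ge0$ be bounded and supported in the unit ball, with $\int K_+>0$. Let $h\le1$ be any $\mathcal F_{n_0}$-measurable bandwidth with $\Lambda_nh^d\xrightarrow{P}\infty$. Then*
$$
\sum_{1\le i<j\le J}\pi_i\pi_jK_+\Big(\frac{X_j-X_i}{h}\Big)\asymp_P\Lambda_nh^d .
$$
*Moreover, $\hat\Lambda\asymp_P\Lambda_n$.*

*Proof.* The upper bounds follow from (B.1).

For the lower bound, fix $R$ and an integer $P$. Take $P$ consecutive windows of $k+1=\lfloor J/P\rfloor$ indices each. For a window with first index $i_0$, let $U$ be the part of the sum with $i_0<i<j\le i_0+k$. It is determined by the time the next window starts. Put $N'=\Lambda_kh^d$. Since $\gamma_l$ is nonincreasing, $N'\ge cP^{-2}\Lambda_nh^d$, so we may assume $N'\ge1$.

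Call the window good if $|D_n^{-1}X_{i_0}|\le R$. In a good window, Lemma B1(a) shows that each $|D_n^{-1}X_i|$ is at most $C_R$ with conditional probability at least $1/2$. Lemma B2(b,c) then gives
$$
\mathrm E[U|\mathcal F_{t_{i_0}}]\ge c_R\,kh^d\sum_{2\le l\le k/2}\gamma_l\ge c_RN'.
$$
Lemma B3, with $[\Psi]\le Ch^d$, gives $\mathrm E[U^2|\mathcal F_{t_{i_0}}]\le CN'^2$. By the Paley–Zygmund inequality, $U\ge c_RN'/2$ with conditional probability at least some $\epsilon_R>0$ that does not depend on $P$.

By Lemma B1(a) and Markov's inequality, fewer than $P/2$ windows are good with probability at most $C/R^2$. Hence the whole sum is below $c_RN'/2$ with probability at most $C/R^2+(1-\epsilon_R)^{P/2}+o(1)$. Choose $R$ large, and then $P$ large.

The same argument applies to blocks placed in $[0,n_0]$, with $h=1$. Since $\pi_i\le C$, it gives the lower bound for $\hat\Lambda$. $\square$

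## Appendix C: Main proofs

From now on $h$ is the bandwidth of Section 2. It is $\mathcal F_{n_0}$-measurable, so the lemmas above apply conditionally. By Lemma B5,
$$
N\asymp_P(c_n\rho_n)^{-2}\to\infty,\qquad h\xrightarrow{P}0,\qquad Nh^{2s}\xrightarrow{P}0,\qquad \Gamma_nh^d=N/n\xrightarrow{P}0. \tag{C.1}
$$

Let $\mathcal E$ be the set of pairs $i<j$ with $|X_i-X_j|\le h$. Let $\mathcal E_0$ consist of those that share no index with another pair in $\mathcal E$. Put $Q_i=1+|D_n^{-1}X_i|$. By (B.1), (C.1) and Lemma B1(a),
$$
|\mathcal E|\le\sum_{(i,j)\in\mathcal E}Q_i=O_P(N),\qquad \#\{\text{couples of distinct pairs in }\mathcal E\text{ that share an index}\}=o_P(N). \tag{C.2}
$$

Write $U_{ij}=K_{ij}\omega_i\omega_j\eta_{ij}$ for the summands with the true weights.

**Lemma C1.** *Suppose A1–A3 and A5 hold. With probability tending to one, $|\hat\omega_i-\omega_i|\le Cn^{-1/4}G_i^2$ for all $i$. Moreover, in $L^2(\Pi)$,*
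$$
S_n=\Theta_n+\sum_{\mathcal E_0}\big(U_{ij}-\mathrm E[U_{ij}|\mathcal G]\big)+o_P(\sqrt N). \tag{C.3}
$$

*Proof.* *Step 1: the matrix.* With $\tilde W_t=D_n^{-1}W_t$,
$$
(\hat A-A)D_n=\Big(\sum_{t<n_0}\xi_{t+1}\tilde W_t^\top\Big)\Big(\sum_{t<n_0}\tilde W_t\tilde W_t^\top\Big)^{-1}.
$$
The first factor is a martingale of size $O_P(\sqrt n)$.

For the second, let $k=\lfloor n_0/(d+1)\rfloor$. For $0\le t<k$, form the matrix with columns $\tilde W_{t+k},\dots,\tilde W_{t+dk}$. Each column has a bounded second moment. Given the earlier columns, it has a density bounded by $C\gamma_k/\gamma_n\le C$, so it is unlikely to be close to their span. Hence the probability that the least singular value is below $\epsilon$ tends to zero with $\epsilon$, uniformly in $t$ and $n$. By Markov's inequality, so does the probability that this happens for more than half of the $k$ matrices. Thus the second factor is $O_P(1/n)$.

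Telescoping, and using that $D_n$ commutes with $A$, we obtain
$$
\max_{j\le m}\|(\hat A^j-A^j)D_n\|=O_P(n^{-1/2}). \tag{C.4}
$$

*Step 2: the density.* The true residuals $W_{jL}-A^LW_{(j-1)L}$ are i.i.d. with density $f_L$. Let $\chi$ and $\chi_n$ be their characteristic function and empirical characteristic function. By (C.4), the estimated residuals differ from them by $O_P(n^{-1/2})$ on average. If $\tilde K$ is the Fourier transform of $K$, the Fourier transform of $\hat f-f_L$ is therefore bounded by
$$
|\tilde K(b_n\theta)|\big\{O_P(n^{-1/2})|\theta|+|\chi_n(\theta)-\chi(\theta)|\big\}+Cb_n^{\ell+1}|\theta|^{\ell+1}|\chi(\theta)| .
$$
Here $\mathrm E|\chi_n-\chi|^2\le C/n$ and $b_n^{\ell+1}=n^{-1/2}$. Both $\tilde K$ and $\chi$ decay faster than any power. Integration gives
$$
\|\hat f-f_L\|_{C^1}=O_P(n^{-1/2}b_n^{-d-2})=o_P(n^{-1/4}),\qquad \|\hat f-f_L\|_{H^{-(d+1)}}=O_P(n^{-1/2}), \tag{C.5}
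$$
where $H^k$ denotes the $L^2$ Sobolev space.

Put $\check f=\hat f\vee n^{-1/4}$, and work on the event that the first norm in (C.5) is at most $n^{-1/4}$. Then $\check f$ is $C$-Lipschitz, and
$$
|\check f-f_L|\le n^{-1/4},\qquad \check f\ge f_L/2,\qquad |\check f-\hat f|\le2n^{-1/4}1(f_L<2n^{-1/4})\le4n^{-1/2}/f_L .
$$
It follows that
$$
\frac{f_L}{\check f}-1=\frac{f_L-\check f}{f_L}+\frac{(f_L-\check f)^2}{f_L\check f}=\frac{f_L-\hat f}{f_L}+O\Big(\frac{n^{-1/2}}{f_L^2}\Big). \tag{C.6}
$$

*Step 3: the weights.* Let $\check\omega_i=q(u_i)q(\zeta_i)/\check f(v_i)$. Then $|\check\omega_i-\omega_i|\le Cn^{-1/4}G_i^2$. By (C.4), uniformly in $i$,
$$
\epsilon_i:=|\hat u_i-u_i|+|\hat v_i-v_i|+|\hat\zeta_i-\zeta_i|\le O_P(n^{-1/2})(Q_i+|x_i|).
$$
The eighth moments of $Q_i$ and $|x_i|$ are bounded, so $\max_i\epsilon_i=o_P(n^{-1/4})$. With probability tending to one, therefore, $\check f(\hat v_i)\ge\check f(v_i)/2$ for all $i$, and both $\hat\omega_i$ and $\check\omega_i$ vanish unless $|u_i|,|\zeta_i|\le2$. Consequently
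$$
|\hat\omega_i-\check\omega_i|\le C\epsilon_iG_i^2\le O_P(n^{-1/2})\,Q_iG_i^3. \tag{C.7}
$$
This proves the first claim of the lemma.

Next let $g$ be a function of the first $\tau$ shocks of block $i$, with $|g|\le1$. The computation behind (B.2) gives
$$
|\mathrm E[(\check\omega_i-\omega_i)g|\mathcal G]|\le C\int\Big|\int\psi_x(v)\Big(\frac{f_L(v)}{\check f(v)}-1\Big)dv\Big|f_\tau(x)\,dx,
$$
where $\psi_x(v)=q(A^Lx+v)f(\zeta_i-A(A^Lx+v))$. We have $\|\psi_x/f_L\|_{H^{d+1}}\le CG(x)^{d+2}$. By (C.5), (C.6) and Sobolev duality,
$$
\sup_{i,g}|\mathrm E[(\check\omega_i-\omega_i)g|\mathcal G]|=O_P(n^{-1/2}). \tag{C.8}
$$

*Step 4: the statistic.* By (C.1), $Nn^{-1/2}=o_P(\sqrt N)$. Note also that $Q_j\le CQ_i$ for $(i,j)\in\mathcal E$. By (C.7), (C.2) and Lemma B2(a), replacing $\hat\omega$ by $\check\omega$ changes $S_n$ by $O_P(Nn^{-1/2})$.

Now replace $\check\omega$ by $\omega$. By (C.8) and conditional independence, the change has conditional mean $O_P(Nn^{-1/2})$. By (C.2), its conditional variance is $O_P(n^{-1/2}N)$. Hence $S_n=\sum_{\mathcal E}U_{ij}+o_P(\sqrt N)$.

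By (3), $\sum_{\mathcal E}\mathrm E[U_{ij}|\mathcal G]=\Theta_n+B_n$, where $B_n=\sum_{i<j}\pi_i\pi_j\Psi(X_i,X_j)$ and $\Psi$ is as in Lemma B4. Apply Lemmas B3 and B4 at each $(y,z)$ and integrate over $\Pi$. This gives
$$
\mathrm E[\|B_n\|^2|\mathcal F_{n_0}]\le CN^2h^{2s}+Ch^{2(s_Y\wedge1)}N(1+\Gamma_nh^d)=o_P(N).
$$
Finally, the centered sum over $\mathcal E\setminus\mathcal E_0$ has conditional variance $o_P(N)$ by (C.2). This proves (C.3). $\square$

**Proof of Theorem 1.** The order of $N$ is given in (C.1), and $\operatorname{tr}\mathcal C_n\le C|\mathcal E|=O_P(N)$.

For the lower bound on the trace, take $(i,j)\in\mathcal E$. Under $\mathrm H_0$, (B.2), A3 and A4 give
$$
\mathrm E[\omega_i\omega_j\|\eta_{ij}\|^2|\mathcal G]=\pi_i\pi_j\Big\{4\int[\mu(1-\mu)\nu(1-\nu)](X_i)\,d\Pi+o_P(1)\Big\}\ge c\,\pi_i\pi_j,
$$
uniformly over $\mathcal E$, with probability tending to one. Since $\|\eta_{ij}\|\le1$, two applications of the Cauchy–Schwarz inequality yield
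$$
\operatorname{tr}\mathcal C_n\ge c\sum_{\mathcal E}K_{ij}^2\pi_i^2\pi_j^2\ge c\Big(\sum_{\mathcal E}|K_{ij}|\pi_i\pi_j\Big)^2\Big/|\mathcal E| .
$$
By Lemma B5, $\operatorname{tr}\mathcal C_n\asymp_PN$.

Fix $\epsilon>0$. There are events $\Omega_n\in\mathcal G$, of probability at least $1-\epsilon$ for large $n$, with two properties. On $\Omega_n$, the $\mathcal G$-measurable order relations above hold uniformly. On $\Omega_n$, the remainder in (C.3) is also negligible in conditional probability, uniformly. Choose any sequence of points of $\Omega_n$ and work under the corresponding conditional laws. It suffices to prove the claim along a further subsequence of every subsequence.

Indicators of orthants form a totally bounded subset of $L^2(\Pi)$, and hence so do the possible values of $\eta_{ij}$. There are therefore finite-rank orthogonal projections $P_k$ with $\|(I-P_k)\eta_{ij}\|\le\epsilon_k\to0$. Thus
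$$
N^{-1}\sum_{\mathcal E}\mathrm E[\|(I-P_k)U_{ij}\|^2|\mathcal G]\le C\epsilon_k^2. \tag{C.9}
$$
So $\mathcal C_n/N$ is relatively compact in trace norm. Along a subsequence it converges to some $\mathcal C\ne0$.

Under $\mathrm H_0$ we have $\Theta_n=0$, and $\max_{\mathcal E}\|\mathrm E[U_{ij}|\mathcal G]\|\to0$ by (3). The sum in (C.3) has $O(N)$ independent terms with bounded fourth moments. After division by $\sqrt N$, its covariance tends to $\mathcal C$. Lyapunov's theorem gives convergence of the finite-dimensional projections, and (C.9) gives tightness. Hence $S_n/\sqrt N\rightsquigarrow N(0,\mathcal C)$.

The same limit holds for $\mathbb S_n/\sqrt N$. The squared norm of the limit is a nonzero weighted sum of independent $\chi^2_1$ variables, so its distribution function is continuous. The convergence of the distribution functions is therefore uniform. $\square$

**Proof of Theorem 2.** By Lemma C1, replacing $\hat\omega$ by $\omega$ changes $R_n$ by $O_P(n^{-1/4}h_0^{-3d})$. With the true weights, the $i$th summand is $\mathcal F_{t_{i+7}}$-measurable and has a bounded second moment. After centering at their conditional means given $\mathcal F_{t_i}$, summands at distance seven or more are uncorrelated. Replacing each summand by its conditional mean thus changes $R_n$ by $O_P(n^{-1/2}h_0^{-3d})$.

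Put
$$
k(X_i)=h_0^{-3d}\,\mathrm E[I_i\pi_i\pi_{i+2}\pi_{i+4}\pi_{i+6}|\mathcal F_{t_i}].
$$
By Lemma B2(b,c), $k\le C$, and $k(w)\ge c_R$ when $|D_n^{-1}w|\le R$. Let $\varpi$ be the modulus of continuity of $\Delta$. By (3) and the conditional independence of the blocks,
$$
R_n=\frac4J\sum_{i=1}^Jk(X_i)\|\Delta(X_i)\|^2+O\big(h_0^{s_Y\wedge1}+\varpi(h_0)\big)+O_P(n^{-1/4}h_0^{-3d}).
$$
Under $\mathrm H_0$ this is $o_P(1/\log\log n)$.

In general, the fraction of indices with $|D_n^{-1}X_i|>R$ exceeds $\epsilon/2$ with probability at most $C/(\epsilon R^2)$. Suppose that it does not, and that $J^{-1}\sum_i\|\Delta(X_i)\|^2\ge\epsilon$. Since $\|\Delta\|\le1$, we then have $R_n\ge2c_R\epsilon-o_P(1)$. Let $n\to\infty$ and then $R\to\infty$. $\square$

**Proof of Theorem 3.** The sum in (C.3) has conditional second moment at most $C|\mathcal E|$. This proves the first claim.

Under $\mathrm H_{1n}(\delta_n)$, put $\vartheta(w)=\langle\Delta(w),g\rangle/\delta_n\in[1,M]$. Write $K=q+K_0$, so that $\int K_0=0$. The contribution of $q$ to $\langle\Theta_n,g\rangle/\delta_n$ is at least
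$$
2\sum_{i<j}\pi_i\pi_j\,q\Big(\frac{X_j-X_i}{h}\Big)\asymp_PN,
$$
by Lemma B5.

For the contribution of $K_0$, let $\Psi(w,w')=K_0((w'-w)/h)\{\vartheta(w)+\vartheta(w')\}$. Then
$$
\int\Psi\varphi=h^d\iint K_0(u)\,\vartheta(w)\{\varphi(w,w+hu)+\varphi(w-hu,w)\}\,dw\,du .
$$
Since $\int K_0=0$, this gives $[\Psi]\le Ch^{d+1}$. By Lemma B3, the contribution is $O_P(Nh+\sqrt N)=o_P(N)$.

Therefore $\langle\Theta_n,g\rangle\asymp_P\delta_nN$. By (C.1), $\delta_n\sqrt N\xrightarrow{P}\infty$, and the second claim follows. $\square$

**Proof of Theorem 4.** We construct a prior on each hypothesis such that the two mixture laws of the data are at total variation distance $o(1)$. The use of random bumps in both conditional means follows Robins et al. (2009).

Let $Y_t,Z_t\in\{-1,1\}$ be generated from $W_t$ and from a uniform variable in $e_{t+1}$ that is independent of $\xi_{t+1}$. If $d_y$ or $d_z$ exceeds one, repeat the sign in every coordinate. Then
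$$
\Delta(w)=\tfrac14\operatorname{Cov}(Y,Z|w)\,1_E
$$
for a fixed set $E$ with $\Pi(E)>0$. So $\mathrm H_{1n}(\delta_n)$ holds if the conditional covariance is the constant $\delta'=4\delta_n/\sqrt{\Pi(E)}$. All marginal probabilities below tend to $1/2$, so A4 holds when $M$ is large enough.

If $\rho_n=n^{-1/2}$, compare independent fair signs with fair signs that have covariance $\delta'$. The Kullback–Leibler divergence is $O(n\delta_n^2)\to0$.

Otherwise, redefine $h=\Lambda_n^{-1/(2s+d)}$ for this proof. Then $\rho_n=h^s$ and $\Lambda_nh^d=\rho_n^{-2}\le n$. By symmetry, assume $s_Y\le s_Z$.

*Step 1: the priors.* Take a smooth $\psi$ supported in $(-1,1)^d$ with $\sum_{k\in\mathbb Z^d}\psi^2(\cdot-k)=1$. For i.i.d. fair signs $\lambda_k$, put $\lambda(w)=\sum_k\lambda_k\psi(w/h-k)$.

Let $a=c_0h^{s_Y}$ with $c_0$ small, and let $b=\delta'/(2a)=o(h^{s_Z})$. Then $b\le a$ for large $n$. Define two conditional laws on $\{-1,1\}^2$:
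$$
\begin{aligned}
P_+(y,z|w)&=\tfrac14\{1+ay\lambda(w)\}\{1+bz\lambda(w)\},\\
P_-(y,z|w)&=\tfrac14\{1+ay\lambda(w)\}\{1-bz\lambda(w)\}+\tfrac12ab\,yz .
\end{aligned}
$$
For large $n$, all these probabilities exceed $1/8$, and A3 holds for every choice of signs. The first law satisfies $\mathrm H_0$. The second has conditional covariance $2ab=\delta'$.

*Step 2: the path.* The path of $W_t$ has the same law under both mixtures and is independent of the signs. Let $n_t$ be the number of $t'<t$ with $|W_{t'}-W_t|_\infty\le2h$. Since $\Gamma_nh^d\le1$, (B.1) gives
$$
\mathrm E\sum_{t\le n}n_t^p\le C_p\Lambda_nh^d=C_p\rho_n^{-2}\le C_pn\qquad\text{for every integer } p\ge1. \tag{C.10}
$$
As $a$ is at most a negative power of $n$, it follows that $a(1+\max_tn_t)\xrightarrow{P}0$. We condition on a path for which this quantity is below a small constant.

*Step 3: the posteriors.* Fix $t$, and fix the values of the outcomes before time $t$. Let $\mathrm E_\pm$ denote the two posterior expectations over the signs, of which only finitely many matter. Let $m_k$ be the number of $t'<t$ with $\psi(W_{t'}/h-k)\ne0$. Then $m_k\le1+\max_{t'}n_{t'}$.

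Given the other signs, the posterior log-odds of $\lambda_k$ is a sum of $m_k$ terms. Each term is $O(a)$, depends only on signs $\lambda_l$ with $|l-k|_\infty\le1$, and differs by $O(b)$ between the two models. In particular,
$$
|\mathrm E_\pm\lambda_k|\le Cam_k .
$$

To compare the two posteriors, we use the coupling argument of Dobrushin (1970). Run their two Gibbs samplers together, updating the same uniformly chosen sign by an optimal coupling. A stationary law of this finite chain is a coupling of the posteriors. Let $d_k$ be the probability under it that the two values of $\lambda_k$ differ. Stationarity and the preceding bounds give
$$
d_k\le Cm_k\big(b+a\max_ld_l\big).
$$
Since $Ca\max_km_k\le1/2$, we first get $\max_ld_l\le2Cb\max_km_k$, and then $d_k\le2Cbm_k$. Hence
$$
|\mathrm E_+\lambda_k-\mathrm E_-\lambda_k|\le Cbm_k .
$$

*Step 4: the divergence.* At most $2^d$ signs enter $\lambda(W_t)$, and each of them has $m_k\le n_t$.

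If $n_t=0$, these signs remain independent and fair. Then $\mathrm E_\pm\lambda(W_t)=0$ and $\mathrm E_\pm\lambda(W_t)^2=1$. Both predictive laws of $(Y_t,Z_t)$ equal $(1+ab\,yz)/4$.

If $n_t\ge1$, Step 3 shows that the predictive probabilities differ by at most
$$
a|\mathrm E_+\lambda(W_t)-\mathrm E_-\lambda(W_t)|+b|\mathrm E_+\lambda(W_t)+\mathrm E_-\lambda(W_t)|+Cab\le Cab\,n_t .
$$

All predictive probabilities exceed $1/8$. By the chain rule, the Kullback–Leibler divergence between the two mixtures, given the path, is at most $Ca^2b^2\sum_tn_t^2$. By (C.10), this bound has expectation $O(\delta_n^2/\rho_n^2)\to0$. The paths excluded in Step 2 have probability $o(1)$, so Pinsker's inequality completes the proof. $\square$

**Proof of Theorem 5.** Let $\mathrm E^*$ denote expectation over the multipliers. By Lemma C1, Lemma B2(a) and (C.2),
$$
\mathrm E^*\Big\|S_n^*-\sum_{\mathcal E}V_{ij}U_{ij}\Big\|^2=O_P(n^{-1/2}N),\qquad \mathrm E^*\|S_n^*\|^2=O_P(N). \tag{C.11}
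$$
Thus $c^*_\alpha=O_P(N)$ under every model. The claim about power follows from Theorem 3.

Under $\mathrm H_0$, Theorem 2 shows that $R_n$ causes a rejection with probability tending to zero. For $CvM_n$, use the conditioning and subsequences from the proof of Theorem 1. Choose the events $\Omega_n$ so that the first quantity in (C.11), divided by $N$, is also conditionally negligible.

Given the data, $N^{-1/2}\sum_{\mathcal E}V_{ij}U_{ij}$ is centered Gaussian with covariance $N^{-1}\sum_{\mathcal E}U_{ij}\otimes U_{ij}$. This operator has conditional mean $\mathcal C_n/N\to\mathcal C$. By (C.2) and the fourth-moment bound on the weights, each of its matrix entries has conditional variance $O(1/N)$. Together with (C.9), this shows that it converges to $\mathcal C$ in trace norm, in probability.

Hence the bootstrap law of $\|S_n^*\|^2/N$ converges in probability to the law of $\|N(0,\mathcal C)\|^2$, which is also the limit law of $CvM_n/N$. Its distribution function is continuous and strictly increasing on $[0,\infty)$. So $c^*_\alpha/N$ converges in probability to its $(1-\alpha)$-quantile.

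It follows that $\mathrm P(CvM_n>c^*_\alpha|\mathcal G)\to\alpha$ uniformly on $\Omega_n$. Since $\epsilon$ is arbitrary, the rejection probability tends to $\alpha$. $\square$
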